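# Tight Bounds on Hadamard Projections for Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ hold $n$ labelled points, of any rank and dimension, with radius $B$ and margin $\gamma^*$. We determine, up to constant factors, how many columns of the randomized Hadamard transform are needed in the worst case to preserve the geometry of the linear support vector machine. For $n\ge (B/\epsilon\gamma^*)^3$, keeping $\gamma^*/B$ from dropping by more than a factor $1-\epsilon$, with constant probability, takes
$$\Theta\!\left(\frac{\log n}{\epsilon^2}\left(\frac{B^2}{\gamma^{*2}}\log\log n+\log n\right)\right)$$
columns. The Johnson–Lindenstrauss analysis gives the product of $B^2/\gamma^{*2}$ and $\log n$ in place of this sum. We also find the tight dimension for the margin alone, including its dependence on the failure probability. In particular, for fixed $B/\gamma^*$, separability takes $\Theta(\log^{3/2}n/\log\log n)$ columns. This lies strictly between the $O(\log n)$ that suffice for Gaussian projections and the $\Theta(\log^2 n)$ that the Hadamard transform needs to preserve distances.

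## 1. Introduction

Margin bounds for the linear support vector machine (SVM) depend on the ratio of the data radius $B$ to the margin $\gamma^*$ [Vapnik 1998]. Paul et al. [2014] proved that the randomized Hadamard transform preserves this ratio when its number of columns is nearly linear in the rank of the data. Their datasets had full numerical rank, yet far fewer columns than their theorem requires were enough. The Hadamard transform also gave almost the same margins as Gaussian projections.

This suggests a question. If the data have a large margin and no useful bound on their rank, how many Hadamard columns does the SVM need? Is it the number that a Gaussian projection needs, or the larger number at which the Hadamard transform preserves distances?

We show that it is neither. The SVM needs fewer columns than distance preservation does, because all the inner products that matter involve one common vector, the normal of the separating hyperplane. It needs more columns than a Gaussian projection does, even though it is retrained after the projection and may choose any hyperplane.

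### 1.1 Notation and SVM Basics

We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

A dataset consists of points $\mathbf x_i\in\mathbb R^d$, the rows of $\mathbf X$, and labels $y_i\in\{-1,+1\}$, with both labels present. Its margin and radius are
$$\gamma^*=\max_{\|\mathbf w\|\le1,\ b}\ \min_i\ y_i(\mathbf w^T\mathbf x_i+b),\qquad B=\min_{\mathbf x}\max_i\|\mathbf x_i-\mathbf x\|.$$
The data are separable exactly when $\gamma^*>0$. Let $\mathcal D(n,\tau)$ be the class of datasets, in any dimension, with at most $n$ points and $\gamma^*/B\ge\tau$.

Throughout, $n$ exceeds a sufficiently large absolute constant and $L=\ln n$. The parameter $\tau$, the accuracy $\epsilon$ and the failure probability $\delta$ satisfy
$$0<\tau\le\tfrac14,\qquad 0<\epsilon\le\tfrac12,\qquad \epsilon\tau\ge n^{-1/3},\qquad \tfrac1n\le\delta\le\tfrac14. \tag{1}$$
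Some lower bound on $\epsilon\tau$ is needed, since for very small margins the rank bound takes over. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the other parameters.

### 1.2 Dimension Reduction

We pad the data with zero features so that $d$ is a power of two, and use the same matrix as Paul et al. [2014]:
$$\mathbf R=\sqrt{d/r}\ \mathbf D\mathbf H\mathbf S\in\mathbb R^{d\times r}. \tag{2}$$
Here $\mathbf D$ is diagonal with independent uniform signs, $\mathbf H$ is the orthogonal Walsh–Hadamard matrix, and $\mathbf S$ selects $r$ columns uniformly with replacement. The margin and radius of $\mathbf X\mathbf R$ are denoted $\tilde\gamma^*$ and $\tilde B$.

We say that a property of the projected data has **threshold $F$** if both of the following hold.

- For every $r\ge CF$ and every dataset in $\mathcal D(n,\tau)$, the property holds with probability at least $1-\delta$.
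- For every $r\le cF$, there is a dataset in $\mathcal D(n,\tau)$, with $d\le n$, on which it fails with probability greater than $\delta$.

In both statements the dataset is fixed before $\mathbf R$ is drawn.

### 1.3 Our Contribution

Our first result is the optimal rank-free counterpart, for separable data, of the main theorem of Paul et al. [2014].

**Theorem 1.** *Under (1), the property $\tilde\gamma^*/\tilde B\ge(1-\epsilon)\gamma^*/B$ has threshold*
$$\frac{L}{\epsilon^2}\left(\frac{\ln(L/\delta)}{\tau^2}+L\right).$$

The margin alone has a finer threshold. For $0<\theta\le1/2$, define
$$M=\sqrt{\ln\frac{\min\{L,1/\theta\}}{\delta}},\qquad \zeta=\frac{\theta\sqrt L}{M},\qquad \Phi(\theta)=\frac{L^2}{\zeta\ln(1+\zeta)}. \tag{3}$$

**Theorem 2.** *Under (1), the property $\tilde\gamma^*\ge(1-\epsilon)\gamma^*$ has threshold $\Phi(\epsilon\tau)$. Separability of the projected data has threshold $\Phi(\tau)$.*

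The table gives three cases of the dimension needed for separability.

| Regime | Gaussian | Hadamard, via distances | Hadamard, Theorem 2 |
|---|---|---|---|
| $\tau$ and $\delta$ fixed | $O(L)$ | $O(L^2)$ | $\Theta(L^{3/2}/\ln L)$ |
| $\tau\le L^{-1/2}$, $\delta$ fixed | $O(L/\tau^2)$ | $O(L^2/\tau^2)$ | $\Theta(L\ln L/\tau^2)$ |
| $\delta=1/n$ | $O(L/\tau^2)$ | $O(L^2/\tau^2)$ | $\Theta(L^2/\tau^2)$ |

Each point in our lower bounds has only $O(\log n)$ nonzero features. Further zero padding does not change the law of $\mathbf X\mathbf R$, so the lower bounds also hold in every larger dimension.

### 1.4 Prior work

Margin preservation under random projection goes back to Arriaga and Vempala [2006]; see also Balcan et al. [2006], Shi et al. [2012] and McVay et al. [2022]. The standard argument preserves inner products to accuracy $\theta=\epsilon\tau$. For Gaussian and sign matrices it gives $r=O(\theta^{-2}\log(n/\delta))$.

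The use of $\mathbf D\mathbf H$ to flatten vectors is due to Ailon and Chazelle [2006]. For the matrix (2), the embedding theorem of Cohen et al. [2016] and the standard argument give $r=O(L^2/\theta^2)$. This is the best earlier bound we know that depends on neither the rank nor $d$. Combining Krahmer and Ward [2011] with Haviv and Regev [2017] gives $\theta^{-2}L\log d$, times logarithmic factors in $L$ and $1/\theta$. That bound is useful for small $d$, but brings no gain when $d\ge n^{\Omega(1)}$. Lei and Lan [2020] adapt the transform to SVMs by letting the sampling depend on the data, whereas we study the oblivious transform.

Vectors supported on subspaces or cosets of $\mathbb F_2^{\log_2 d}$ are the usual hard inputs for Hadamard transforms. They appear in Tropp [2011], Bamberger et al. [2022], Fandina et al. [2023] and Sun and Xu [2026]. Błasiok et al. [2019] apply a second moment argument to many such subspaces. We borrow these ideas, together with the device of including all sign patterns in order to cancel $\mathbf D$. Our bounds on the radius (Lemmas 4 and 8) follow routinely from this literature, and we claim no novelty for them.

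Those lower bounds exhibit a vector whose length is distorted or which lies in the kernel. Such a vector need not destroy separability. The new part of our lower bound is a construction that defeats every hyperplane in the projected space while keeping a prescribed margin in the original space.

## 2. Random Projection Matrices

Index the features by $\mathbb F_2^{\log_2d}$ and let $\chi_s(j)=(-1)^{s\cdot j}$. For $\mathbf z\in\mathbb R^d$, put
$$\hat z(s)=\sum_jD_jz_j\chi_s(j),$$
where $D_j$ is the $j$th diagonal entry of $\mathbf D$. Then
$$\mathbf R^T\mathbf z=r^{-1/2}\big(\hat z(s_1),\dots,\hat z(s_r)\big),$$
with $s_1,\dots,s_r$ independent and uniform. We write $\mathbb E_s$ for the average over all $s$, and $\mathbb E_r$ for the average over the $r$ samples. For every $\mathbf D$, Parseval's identity gives $\mathbb E_s\hat w\hat z=\mathbf w^T\mathbf z$. Every standard basis vector is mapped to a unit vector.

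If $\|\mathbf z\|\le1$, the sign sum $\hat z(s)$ is subgaussian, and $\mathbb E_{\mathbf D}\,e^{\hat z(s)^2/4}\le\sqrt2$. Since $y^2\le3e^{y^2/8}$, it follows that for every $s$,
$$\mathbb E_{\mathbf D}\big[\hat z(s)^2\,1_{|\hat z(s)|>\lambda}\big]\le5e^{-\lambda^2/8}. \tag{4}$$

We use three classical facts. The first two can be found in Boucheron et al. [2013].

- **Bennett's inequality.** If $\bar Y$ is the average of $r$ independent copies of $Y$, with $|Y-\mathbb EY|\le K$ and $\operatorname{Var}Y\le\nu$, then
$$\Pr\big[|\bar Y-\mathbb EY|>t\big]\le2\exp\left(-\frac{rt}{2K}\ln\Big(1+\frac{Kt}{\nu}\Big)\right). \tag{5}$$
- **Change of measure.** By data processing for relative entropy, any probability measures $P,Q$ and event $E$ satisfy
$$Q(E)\ln\frac1{P(E)}\le \mathrm{KL}(Q\|P)+\ln2. \tag{6}$$
- **Binomial medians.** A binomial variable with integer mean is at least its mean with probability at least $1/2$ [Kaas and Buhrman 1980].

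Finally, let $\varphi(t)=t\ln(1+t)$, so that $\Phi=L^2/\varphi(\zeta)$. We have $\varphi(t)\le t^2$ for all $t\ge0$, $\varphi(t)\ge t^2/2$ for $t\le1$, and $\varphi(At)\le A^2\varphi(t)$ for $A\ge1$. Also $1\le M^2\le2L$, so $\theta/2\le\zeta\le\sqrt L$. The function $\Phi$ is continuous and decreasing, and
$$\max\left\{\frac{LM^2}{\theta^2},\frac{L^{3/2}}{\ln L}\right\}\le\Phi(\theta)\le\frac{8L^2}{\theta^2},\qquad \Phi(\theta/2)\le8\Phi(\theta). \tag{7}$$

## 3. Geometry of SVM is preserved above the threshold

Among $n$ points, a few may have transforms with spikes of height $\sqrt L$. The normal of the hyperplane is a single vector, so its transform is much flatter. The next lemma exploits this asymmetry by truncating the two at different levels.

**Lemma 3.** *Let $1/n\le\theta\le1/2$. Let $\mathbf w$ be a unit vector, and let $\mathbf z_1,\dots,\mathbf z_n$ have norm at most one. If $r\ge C\Phi(\theta)$, then with probability at least $1-\delta/2$ there is $\mathbf u\in\mathbb R^r$ with*
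$$\|\mathbf u\|^2\le1+\theta\qquad\text{and}\qquad|\mathbf u^T\mathbf R^T\mathbf z_i-\mathbf w^T\mathbf z_i|\le\theta\quad\text{for all }i.$$

*Proof.* Put $\mathbf z_0=\mathbf w$, write $[y]_\lambda=y\,1_{|y|\le\lambda}$, and set
$$\lambda_1=8\sqrt{\ln(1/\theta\delta)},\qquad\lambda_2=8\sqrt{\ln(L/\delta)},\qquad\lambda_3=10\sqrt L.$$
Note that $\min\{\lambda_1,\lambda_2\}=8M$. Define $u_t=r^{-1/2}[\hat w(s_t)]_{\lambda_1}$, and consider the events

1. $\mathbb E_s\big[\hat w^2\,1_{|\hat w|>\lambda_1}\big]\le\theta^2/16$;
2. $\mathbb E_s\big[\hat w^2\,1_{|\hat w|>\lambda_2}\big]\le1/L$;
3. $(\mathbb E_s+\mathbb E_r)\big[|\hat w\hat z_i|\,1_{|\hat z_i|>\lambda_3}\big]\le\theta/4$ for $i=0,\dots,n$.

By (4) and Markov's inequality, the first two fail with probabilities at most $80\theta^6\delta^8$ and $5\delta^8$. By (4) and Cauchy–Schwarz, each quantity in the third has expectation at most $2\sqrt5\,n^{-6}$. Thus each of the three events fails with probability at most $\delta/10$.

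Let $Y_i=[\hat w]_{\lambda_1}[\hat z_i]_{\lambda_3}$. We have the identity
$$\mathbf u^T\mathbf R^T\mathbf z_i-\mathbf w^T\mathbf z_i=(\mathbb E_r-\mathbb E_s)Y_i+(\mathbb E_r-\mathbb E_s)\big[[\hat w]_{\lambda_1}\hat z_i1_{|\hat z_i|>\lambda_3}\big]-\mathbb E_s\big[\hat w\hat z_i1_{|\hat w|>\lambda_1}\big].$$
On events 1 and 3, each of the last two terms is at most $\theta/4$ in absolute value.

To bound the first term, fix a $\mathbf D$ satisfying event 2. Using $\mathbb E_s\hat z_i^2\le1$, and splitting according to whether $|\hat w|\le\lambda_2$, we get
$$\mathbb E_sY_i^2\le\min\{\lambda_1^2,\ \lambda_2^2+\lambda_3^2/L\}\le164M^2.$$
Also $|Y_i-\mathbb E_sY_i|\le2\lambda_1\lambda_3$. We apply (5) with $t=\theta/2$ and $\nu=164M^2$.

- If $\theta\ge1/L$, then $\lambda_1=8M$ and we take $K=160M\sqrt L$. Since $\theta/(M\sqrt L)=\zeta/L$, the exponent has magnitude at least $c(r/L)\varphi(\zeta)$.
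- If $\theta<1/L$, then $2\lambda_1\lambda_3\le230L$ and we take $K=230M^2/\theta$. The exponent has magnitude at least $cr\theta^2/M^2=c(r/L)\zeta^2\ge c(r/L)\varphi(\zeta)$.

For $r\ge C\Phi(\theta)$, this magnitude is at least $4L$. A union bound gives $|(\mathbb E_r-\mathbb E_s)Y_i|\le\theta/2$ for all $i$, except with probability $2(n+1)n^{-4}\le\delta/10$. This proves the inner product bounds. The case $i=0$ gives $\|\mathbf u\|^2=\mathbf u^T\mathbf R^T\mathbf w\le1+\theta$. ∎

**Lemma 4.** *Let $\mathbf z_1,\dots,\mathbf z_n$ have norm at most one. If $r\ge CL^2/\epsilon^2$, then with probability at least $1-\delta/2$ we have $\|\mathbf R^T\mathbf z_i\|^2\le1+\epsilon$ for all $i$.*

*Proof.* By (4), $\mathbb E_r[\hat z_i^21_{|\hat z_i|>\lambda_3}]$ exceeds $\epsilon/2$ with probability at most $10n^{-12}/\epsilon$. For fixed $\mathbf D$, the variable $[\hat z_i]_{\lambda_3}^2$ has mean at most one, takes values in $[0,100L]$, and has variance at most $100L$. By (5), its sample average exceeds $1+\epsilon/2$ with probability at most $2e^{-cr\epsilon^2/L}$. A union bound finishes the proof. ∎

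**Theorem 5.** *Fix a dataset in $\mathcal D(n,\tau)$. If $r\ge C\Phi(\epsilon\tau)$, then $\tilde\gamma^*\ge(1-\epsilon/2)\gamma^*$ with probability at least $1-\delta/2$. If $r\ge CL^2/\epsilon^2$, then $\tilde B\le(1+\epsilon/2)B$ with probability at least $1-\delta/2$.*

*Proof.* Translating the data changes neither the margins nor the radii, so assume that the minimum enclosing ball is centered at the origin. Let $(\mathbf w,b)$ be the optimal hyperplane, with $\|\mathbf w\|=1$, and let $\mathbf z_i=\mathbf x_i/B$.

By (7), we may apply Lemma 3 with $\theta=\epsilon\tau/4$. The hyperplane $(\mathbf u,b)$ then has margin at least
$$\frac{\gamma^*-\theta B}{\sqrt{1+\theta}}\ge(1-\epsilon/4)^2\gamma^*\ge(1-\epsilon/2)\gamma^*$$
on the projected data. The radius bound follows from Lemma 4. ∎

The argument also applies to nonseparable data. Suppose that the 1-norm soft-margin solution satisfies $B\|\mathbf w^*\|\le1/\tau$. Applying Lemma 3 to its direction changes every decision value by at most $\epsilon/4$. Divide the new weight vector and the bias by $1-\epsilon/4$. Each slack then grows by a factor of at most $(1-\epsilon/4)^{-1}$, and the squared norm by a factor of at most $1+\epsilon$. So for $r\ge C\Phi(\epsilon\tau)$, with probability at least $1-\delta/2$, the optimal objective grows by a factor of at most $1+\epsilon$.

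## 4. Geometry of SVM is lost below the threshold

A hyperplane with normal $\mathbf u$ in the projected space acts on the original points through $\mathbf g=\mathbf R\mathbf u$. We therefore need a dataset that is badly classified by every $\mathbf g$ in the column space of $\mathbf R$.

Our dataset has two main parts. The first forces $\mathbf u$ to be about $M$ times larger than usual on one set of sampled columns. The second places spikes of height about $\sqrt L$ on those same columns. We begin with a converse to Bennett's inequality.

**Lemma 6.** *Let $\xi_1,\dots,\xi_h$ be independent, equal to $+1$ and $-1$ with probability $p/2$ each, and zero otherwise. For every integer $1\le\Delta\le h$,*
$$\Pr\Big[\sum_t\xi_t\ge\Delta\Big]\ge\frac1{16}\exp\left(-4\Delta\ln\Big(1+\frac{2\Delta}{ph}\Big)\right).$$

*Proof.* Let $P_1$ be the law of $\xi_1$ and let $\mu=\Delta/h$. Let $Q_1$ output $+1$ with probability $\mu$, and otherwise draw from $P_1$. Under $Q_1^{\otimes h}$, the sum is a binomial variable with mean $\Delta$ plus a conditionally symmetric variable. It is therefore at least $\Delta$ with probability at least $1/4$.

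Let $f=dQ_1/dP_1$. Jensen's inequality gives $\mathbb E_{P_1}\ln f\le0$, so
$$\mathrm{KL}(Q_1\|P_1)=(1-\mu)\mathbb E_{P_1}\ln f+\mu\ln f(1)\le\mu\ln(1+2\mu/p),$$
where the first term is absent if $\mu=1$. Now apply (6). ∎

### 4.1 The datasets

Let $k$ be the largest power of two not exceeding $L/20$. The construction has two parameters: a power of two $\ell\le k/16$, and a nonempty subset $J$ of $V=\mathbb F_2^{\log_2\ell}$. Put
$$m=|J|,\qquad p=\ell/k,\qquad q=2k/\ell.$$

Let $W$ be the smallest vector space over $\mathbb F_q$ with $|W|\ge n^{0.9}$, and fix a basis of $W$ over $\mathbb F_2$. We index the features by $(v,a)\in V\times W$, so $d\le2kn^{0.9}\le n$. Each sample is a pair $s_t=(\alpha_t,\beta_t)\in V\times W$.

Let $W_1,\dots,W_N$ be the one-dimensional $\mathbb F_q$-subspaces of $W$. Any two meet only in zero, and $N\ge n^{0.9}/(2k)$. Let $A_j$ be the complement in $W_j$ of a subgroup of index two, and define
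$$\xi_j(\beta)=\frac1{|A_j|}\sum_{a\in A_j}\chi_\beta(a).$$
For uniform $\beta$, the restriction of $\chi_\beta$ to $W_j$ is uniform among the $q$ characters of $W_j$. One of these gives $\xi_j=1$, one gives $\xi_j=-1$, and the rest give zero. So $\xi_j(\beta)$ has the law in Lemma 6. Since $W_i\cap W_j=\{0\}$, the variables $\xi_1(\beta),\dots,\xi_N(\beta)$ are pairwise independent.

Let $T_0=V\times\{0\}$ and $T_j=V\times A_j$. These sets are disjoint, with $|T_0|=\ell$ and $|T_j|=k$ for $j\ge1$. Let $\mathbf w$ equal $m^{-1/2}$ on $J\times\{0\}$ and zero elsewhere. Let $\mathcal Z$ consist of:

- (i) the projections onto $\mathbf w^\perp$ of all vectors with entries $\pm\ell^{-1/2}$ on $T_0$ and zero elsewhere;
- (ii) all standard basis vectors indexed outside $T_0$;
- (iii) for each $j\ge1$, all vectors with entries $\pm k^{-1/2}$ on $T_j$ and zero elsewhere.

These vectors are orthogonal to $\mathbf w$ and have norm at most one. Their number is at most $3d2^k\le6kn^{0.95}\le n/4$. The dataset consists of the points
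$$y\big(\tau\mathbf w\pm\sqrt{1-\tau^2}\,\mathbf z\big)\quad\text{with label }y,\qquad y\in\{-1,+1\},\ \mathbf z\in\mathcal Z. \tag{8}$$

The dataset is centrally symmetric and its longest points have norm one, so $B=1$. The normal $\mathbf w$ achieves margin $\tau$, and the convex hulls of the two classes contain $\tau\mathbf w$ and $-\tau\mathbf w$. Hence $\gamma^*=\tau$. By symmetry a bias does not help, and
$$\tilde\gamma^*=\max_{\|\mathbf u\|\le1,\ \mathbf g=\mathbf R\mathbf u}\Big(\tau\,\mathbf g^T\mathbf w-\sqrt{1-\tau^2}\,\max_{\mathbf z\in\mathcal Z}|\mathbf g^T\mathbf z|\Big). \tag{9}$$
Central symmetry and the parallelogram law give
$$\tilde B^2\ge\tau^2\|\mathbf R^T\mathbf w\|^2+(1-\tau^2)\max_{\mathbf z\in\mathcal Z}\|\mathbf R^T\mathbf z\|^2. \tag{10}$$

### 4.2 The margin

**Lemma 7.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n^{-1/3}\le\theta\le1/2$ and $r=\lfloor c_0\Phi(\theta)\rfloor$. For suitable $\ell$ and $J$, with probability greater than $\delta$ both of the following hold:*

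- *(a) $\big|\|\mathbf R^T\mathbf w\|^2-1\big|\le\theta$;*
- *(b) every $\mathbf g$ in the column space of $\mathbf R$ satisfies $\max_{\mathbf z\in\mathcal Z}|\mathbf g^T\mathbf z|\ge\theta|\mathbf g^T\mathbf w|$.*

*Proof.* **Step 1: choosing $\ell$ and $J$.** Let $\mathcal A$ be the event that some $\alpha^*\in V$ satisfies $D_{(v,0)}=\chi_{\alpha^*}(v)$ for all $v\in J$. We arrange that
$$\Pr[\mathcal A]\ge2\delta,\qquad cM^2\le m\le2M^2,\qquad\theta^2\ell\le m/4. \tag{11}$$

Suppose first that $\min\{L,1/\theta\}\ge1/\delta$, so that $\theta\le1/4$. Let $\ell$ be the largest power of two not exceeding $\min\{k/16,1/\theta\}$, and let $J$ be a basis of $V$. A character can take any prescribed signs on a basis, so $\Pr[\mathcal A]=1$. We have $2\le m=\log_2\ell\le2M^2$ and $M^2\le2\ln\min\{L,1/\theta\}\le Cm$. Finally, $\theta^2\ell\le\theta\le m/4$.

Otherwise, let $\ell$ be the largest power of two not exceeding $\min\{k/16,\log_2(1/\delta)\}$, and let $J=V$. Then $m=\ell\ge2$ and $\Pr[\mathcal A]=\ell2^{-\ell}\ge2\delta$. We have $m\le2M^2$, and $M^2\le2\ln(1/\delta)\le Cm$ because $\ln(1/\delta)\le L$. The last inequality in (11) follows from $\theta\le1/2$.

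From now on, fix $\mathbf D\in\mathcal A$ and its $\alpha^*$. It suffices to prove that (a) and (b) hold with probability $1-o(1)$ over the samples.

Since $|\hat w|\le\sqrt m$ and $\mathbb E_s\hat w^2=1$, the variance of $\hat w^2$ is at most $m$. By Chebyshev's inequality, (7) and (11), statement (a) fails with probability at most $m/(r\theta^2)=O(1/L)$.

**Step 2: an average of spikes that is almost constant.** Let $I=\{t:\alpha_t=\alpha^*\}$. By (7), $r/\ell\to\infty$, so $1\le|I|\le2r/\ell$ with probability $1-o(1)$. Condition on values of the $\alpha_t$ for which this holds. The vectors
$$\boldsymbol\xi_j=\big(\xi_j(\beta_t)\big)_{t\in I},\qquad j=1,\dots,N,$$
are pairwise independent, and each has independent entries. Set
$$\kappa_0=\frac{8\theta\ell}{\sqrt{mk}},\qquad\Delta=\lceil\kappa_0|I|\rceil,\qquad\pi=\Pr[\mathbf 1^T\boldsymbol\xi_j\ge\Delta].$$
By (11), $\kappa_0\le4\sqrt p\le1$, so $\Delta\le|I|$. Also $\kappa_0/p=8\theta\sqrt{k/m}\le C\zeta$.

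We bound the quantity $\Delta\ln(1+2\Delta/(p|I|))$ that appears in Lemma 6. If $\Delta=1$, it is at most $\ln(1+2k)$. Otherwise $\Delta\le2\kappa_0|I|$, and it is at most
$$\frac{4\kappa_0r}{\ell}\ln\Big(1+\frac{4\kappa_0}{p}\Big)=\frac rk\,\varphi\Big(\frac{4\kappa_0}{p}\Big)\le C\,\frac rL\,\varphi(\zeta)\le Cc_0L.$$
We fix $c_0$ small enough that Lemma 6 gives $\pi\ge n^{-0.1}$.

Let $\omega_j=1/\pi$ if $\mathbf 1^T\boldsymbol\xi_j\ge\Delta$, and $\omega_j=0$ otherwise. Then $\mathbb E\omega_j=1$ and $\mathbb E\omega_j^2=1/\pi$. The entries of $\boldsymbol\xi_j$ are exchangeable, so $\mathbb E[\omega_j\boldsymbol\xi_j]=\kappa\mathbf 1$ for some $\kappa\ge\Delta/|I|\ge\kappa_0$. Define $\boldsymbol\eta\in\mathbb R^I$ by
$$\frac1N\sum_j\omega_j\boldsymbol\xi_j=\kappa\mathbf 1+\boldsymbol\eta. \tag{12}$$

Pairwise independence gives $\operatorname{Var}(N^{-1}\sum_j\omega_j)\le1/(N\pi)$ and $\mathbb E\|\boldsymbol\eta\|^2\le|I|/(N\pi)$. Here $N\pi\ge n^{0.8}/(2k)$, while (7) gives $|I|\le r\le8L^2n^{2/3}$. Hence, with probability $1-o(1)$,
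$$\frac1N\sum_j\omega_j\le2\qquad\text{and}\qquad\|\boldsymbol\eta\|\le\frac1{\sqrt k}. \tag{13}$$

**Step 3: excluding every hyperplane.** We show that (13) implies (b). Suppose that (b) fails. After rescaling, some $\mathbf g$ in the column space has $\mathbf g^T\mathbf w=1$ and $|\mathbf g^T\mathbf z|<\theta$ for all $\mathbf z\in\mathcal Z$. For suitable real numbers $u_1,\dots,u_r$,
$$g_{(v,a)}=D_{(v,a)}\sum_{t=1}^ru_t\,\chi_{\alpha_t}(v)\chi_{\beta_t}(a).$$
By orthogonality of the characters of $V$, the following function involves only the samples in $I$:
$$G(a):=\frac1\ell\sum_{v\in V}\chi_{\alpha^*}(v)D_{(v,a)}\,g_{(v,a)}=\sum_{t\in I}u_t\chi_{\beta_t}(a).$$
Each of the three families in $\mathcal Z$ gives one estimate.

For family (i), let $\boldsymbol\sigma$ have entries $\chi_{\alpha^*}(v)D_{(v,0)}$ on $T_0$ and zero elsewhere. By the choice of $\alpha^*$, we have $\boldsymbol\sigma^T\mathbf w=\sqrt m$. So $\boldsymbol\sigma=\sqrt m\,\mathbf w+\sqrt\ell\,\mathbf z$ for some $\mathbf z\in\mathcal Z$. Using (11),
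$$\sum_{t\in I}u_t=G(0)=\frac{\boldsymbol\sigma^T\mathbf g}{\ell}\ge\frac{\sqrt m-\theta\sqrt\ell}{\ell}\ge\frac{\sqrt m}{2\ell}. \tag{14}$$

Family (ii) gives $|G(a)|\le\theta$ for $a\ne0$. Let $\bar u(\beta)$ be the sum of $u_t$ over those $t\in I$ with $\beta_t=\beta$. By Parseval's identity and $|W|\ge\theta^{-2}$,
$$\sum_\beta\bar u(\beta)^2=\frac1{|W|}\sum_aG(a)^2\le\theta^2\big(1+G(0)^2\big).$$
By (12), $\eta_t=\eta_{t'}$ whenever $\beta_t=\beta_{t'}$. Grouping equal samples, and applying Cauchy–Schwarz and (13), we obtain
$$\Big|\sum_{t\in I}u_t\eta_t\Big|\le\frac{\theta\,(1+G(0))}{\sqrt k}. \tag{15}$$

Family (iii) gives $\sum_{(v,a)\in T_j}|g_{(v,a)}|\le\theta\sqrt k$. Since $|A_j|=k/\ell$, it follows that for every $j\ge1$,
$$\Big|\sum_{t\in I}u_t\,\xi_j(\beta_t)\Big|=\frac\ell k\Big|\sum_{a\in A_j}G(a)\Big|\le\frac\theta{\sqrt k}. \tag{16}$$

Take the inner product of (12) with $(u_t)_{t\in I}$. From (13), (15) and (16) we get $\kappa\,G(0)\le\theta(3+G(0))/\sqrt k$. Dividing by $G(0)$, and using (14) and $m\le\ell$,
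$$\kappa\le\frac\theta{\sqrt k}\left(\frac{6\ell}{\sqrt m}+1\right)\le\frac{7\theta\ell}{\sqrt{mk}}<\kappa_0.$$
This contradicts $\kappa\ge\kappa_0$. ∎

### 4.3 The radius

**Lemma 8.** *Take $\ell=m=1$ in (8). If $r\le cL^2/\epsilon^2$, then $\tilde\gamma^*/\tilde B<(1-\epsilon)\gamma^*/B$ with probability $1-o(1)$.*

*Proof.* Here $\mathbf w$ is a standard basis vector, so $\|\mathbf R^T\mathbf w\|=1$, and (9) gives $\tilde\gamma^*\le\tau$.

Let $\mathbf z_j$ be the vector of family (iii) whose signs agree with $\mathbf D$ on $T_j$. Then $\hat z_j=\sqrt k\,\xi_j$. Thus $\|\mathbf R^T\mathbf z_j\|^2=kZ_j/r$, where the $Z_j$ are pairwise independent $\mathrm{Bin}(r,1/k)$ variables.

Let $\Delta=\lceil(1+8\epsilon)r/k\rceil$, which is at most $r$. Bounding the relative entropy of each trial by its $\chi^2$-divergence gives
$$\mathrm{KL}\big(\mathrm{Bin}(r,\Delta/r)\,\|\,\mathrm{Bin}(r,1/k)\big)\le\frac{2k}{r}\Big(\frac{8\epsilon r}{k}+1\Big)^2\le\frac{256\epsilon^2r}{k}+4k\le\frac L4$$
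for small enough $c$. By (6) and the binomial median bound, $\Pr[Z_j\ge\Delta]\ge n^{-1/2}/4$. Since $Nn^{-1/2}\to\infty$, Chebyshev's inequality shows that some $Z_j\ge\Delta$ with probability $1-o(1)$. In that case (10) gives
$$\tilde B^2\ge1+8\epsilon(1-\tau^2)>1+6\epsilon\ge(1-\epsilon)^{-2}.\qquad∎$$

We can now prove the two main theorems.

*Proof (of Theorem 2).* The upper bound for the margin is Theorem 5. For separability, use that theorem with $\epsilon=1/2$ together with (7).

For the lower bounds, suppose first that $r\le c_0\Phi(2\tau)$. Apply Lemma 7 with $\theta=2\tau$. Statement (b) survives the deletion and rescaling of columns, so it holds for this $r$ with probability greater than $\delta$. Since $2\sqrt{1-\tau^2}>1$, equation (9) then gives $\tilde\gamma^*=0$. By (7), this proves the threshold for separability.

Suppose next that $c_0\Phi(2\tau)<r\le c_0\Phi(2\epsilon\tau)$. By continuity, $r=c_0\Phi(\theta)$ for some $\theta\in[2\epsilon\tau,2\tau]$. On the event of Lemma 7, equation (9) shows that either $\tilde\gamma^*=0$ or
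$$\tilde\gamma^*\le(\tau-0.9\,\theta)(1+\theta/2)\le\tau-\tfrac34\theta<(1-\epsilon)\tau. \tag{17}$$
So the margin guarantee fails for every $r\le c_0\Phi(2\epsilon\tau)$, and $\Phi(2\epsilon\tau)\ge\Phi(\epsilon\tau)/8$ by (7). ∎

*Proof (of Theorem 1).* We first show that the threshold is $\Phi(\epsilon\tau)+L^2/\epsilon^2$. Sufficiency follows from Theorem 5 and a union bound, since $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$. Lemma 8 shows that the second term is necessary.

For the first term, use the datasets and events from the preceding proof. We always have $\tilde B>0$, so the guarantee fails if $\tilde\gamma^*=0$. Otherwise (17) holds. By (10), Lemma 7(a) and the basis vectors in $\mathcal Z$, we have $\tilde B^2\ge1-\theta/16$. Hence
$$(1-\epsilon)\tau\tilde B\ge(\tau-\theta/2)(1-\theta/16)>\tau-\tfrac34\theta\ge\tilde\gamma^*,$$
and the guarantee fails again.

It remains to simplify the sum. Evaluate $M$ and $\zeta$ at $\theta=\epsilon\tau$. Considering $\zeta\le1$ and $\zeta>1$ separately gives
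$$\frac{LM^2}{\theta^2}\le\Phi(\theta)\le\frac{2LM^2}{\theta^2}+2L^2.$$
So the threshold has order $L\epsilon^{-2}(M^2/\tau^2+L)$. We always have $M^2\le\ln(L/\delta)$. If $\tau\le L^{-1/4}$, then $M^2\ge\frac14\ln(L/\delta)$. If $\tau>L^{-1/4}$, then $\tau^{-2}\ln L\le L$, so $\tau^{-2}\ln(L/\delta)\le L+M^2/\tau^2$. In both cases, replacing $M^2$ by $\ln(L/\delta)$ changes the expression by at most a constant factor. ∎

## 5. Conclusions and open problems

We have determined, up to constants and in the range (1), the number of Hadamard projections needed to preserve separability, the margin, and the margin-to-radius ratio. For small margins and constant failure probability, the transform exceeds the standard Gaussian bound only by a factor of $\log\log n$, and this factor cannot be removed. So small a gap is consistent with the similar margins that Paul et al. [2014] observed for the two methods, although our results are asymptotic and we report no experiments. At failure probability $1/n$, the gap grows to a full factor of $\log n$.

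Three questions remain open.

1. What is the threshold when $n$ is close to $(\epsilon\tau)^{-2}$, where the margin bounds meet the rank bounds?
2. Our hard datasets have dimension polynomial in $n$. How does the threshold depend on $d$ when $d=n^{o(1)}$?
3. The hard datasets rely on features being aligned with subspaces over $\mathbb F_2$. Does randomly permuting the features before applying (2) restore the Gaussian bound for every $d$?
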